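# The Cost of Merging Majority Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Klivans and Servedio learn constant-depth circuits with $m$ majority gates by first merging these gates into a single gate at the root. We determine the cost of this step. Consider size-$s$ circuits whose majority gates below the output lie in $r=O(1)$ levels, with $C\log\log s\le m\le\mathrm{polylog}\,s$ for a constant $C$. The worst-case size after merging is $\exp((m\log^2 s)^r\log s)$, up to powers of $\log\log s$ in the exponent. The lower bound holds against every constant depth and arbitrary real weights at the root.

We also show that the merging bound quoted in their analysis is false already at depth 3, even if only approximation is required. Their learning theorem survives and improves: at constant depth $d$ the algorithm runs in time $\exp(m^{d-1}\,\mathrm{polylog}(ns/\epsilon))$. The exponent $d-1$ is optimal for statistical query algorithms.

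## 1 Introduction

### 1.1 Motivation

Jackson, Klivans and Servedio [11] showed that $\mathsf{AC}^0$ circuits with polylogarithmically many majority gates can be learned in quasipolynomial time from uniform random examples. Their proof has two parts. The first learns $\mathsf{MAC}^0$, the class in which the only majority gate is the root. The second converts a general circuit into this form by a theorem of Beigel [2]. We call this conversion *merging*.

The number $m$ of majority gates enters the running time only through merging. At depth $d$, the logarithm of the time bound in [11, Theorem 11] grows as $m^{d+1}$. The logarithm of the accompanying cryptographic lower bound is a fixed power of $m$ that does not grow with $d$. This leaves two questions. How cheaply can majority gates be merged? What is the right power of $m$ in the running time?

### 1.2 Previous Results

Merging rests on Newman's rational approximation of the sign function [14], in the form used by Beigel, Reingold and Spielman [4]. As stated in [11, Theorem 10], a circuit of size $s$ and depth $d$ with $m$ majority gates has an equivalent $\mathsf{MAC}^0$ circuit of depth $d+2$ and size

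$$2^{\,m\,(O(\log s))^{2d+1}}.\tag{1}$$

Rational approximation has also been applied level by level to circuits made only of majority gates [12, 22]. Gopalan and Servedio [8] and Chen, Santhanam and Srinivasan [7] treat $\mathsf{AC}^0$ with a few weighted gates. The recent proof of the asymptotic Gotsman–Linial conjecture [17] makes the algorithm of [8] quasipolynomial for constant error.

Much less is known about whether these simulations can be improved. O'Donnell and Servedio [16] showed that the AND of two majorities has threshold degree $\Omega(\log n/\log\log n)$, and Sherstov [20] obtained the tight bound $\Omega(\log n)$. Siu, Roychowdhury and Kailath [21] compute parity on $\Theta(m^{d-1})$ bits with $m$ gates in depth $d$. That example is consistent with (1), since AND/OR circuits of size $2^{O(m)}$ and depth $d$ also compute it. We know of no earlier lower bound showing that the logarithmic factors must multiply from one level to the next.

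### 1.3 Our Results

Say that a circuit has $r$ *levels* if every path meets at most $r$ majority gates other than the output gate. Our main result shows that each level costs a factor of about $m\log^2 s$ in the exponent. Precise statements are in Sections 3.1 and 4.4.

**Theorem 1** *Fix $r\ge1$ and let $C\log\log s\le m\le\mathrm{polylog}\,s$, where $C$ depends on $r$. Every constant-depth circuit of size $s$ with $m$ majority gates in $r$ levels has an equivalent $\mathsf{MAC}^0$ circuit of size*
$$2^{O((m\log^2 s)^r\log s)}.$$
*For some such circuit, every equivalent constant-depth AND/OR circuit with one arbitrary threshold gate at the root has size*
$$2^{\Omega\left(\left(m\log^2 s/(\log\log s)^4\right)^r\log s\right)}.$$

The upper bound is the known argument with its accounting redone. The contribution is the lower bound.

The power of $m$ remains necessary when the merged circuit need only be slightly better than a random guess (Section 5.1).

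**Theorem 2** *Fix $d\ge2$ and $e\ge1$, and let $m$ lie between a large constant and a small power of $n$. There is a polynomial-size depth-$d$ circuit of at most $m$ majority gates with the following property. Every threshold of depth-$e$ AND/OR circuits that agrees with it on 51% of inputs has size $n^{\Omega(m^{d-1})}$.*

For $d=3$ and $m=\log^7 n$ this gives size $2^{\Omega(\log^{15}n)}$, whereas (1) would give $2^{O(\log^{14}n)}$. So (1) is false. This concerns the formula as printed in [11]. Beigel's conclusion that polylogarithmically many gates can be merged at quasipolynomial cost is unaffected.

The learning theorem derived from (1) is nevertheless true, and it can be strengthened (Sections 3.2 and 5.2).

**Theorem 3** *For fixed $d\ge2$, the algorithm of [11] learns size-$s$ depth-$d$ circuits with $m\ge1$ majority gates to error $\epsilon$ under the uniform distribution in time $\exp(m^{d-1}\,\mathrm{polylog}(ns/\epsilon))$. For $d\le m\le n^{1/(2d-2)}$ and polynomial size, every statistical query algorithm needs $n^{\Omega(m^{d-1})}$ queries or tolerance $n^{-\Omega(m^{d-1})}$.*

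### 1.4 Our Approach

Let $P$ be a low-degree polynomial whose sign is our hard function. We track how much smaller than its maximum $|P|$ must be when the first-level majority votes are nearly tied. For one majority of $N$ bits, Markov's inequality forces a drop by a factor $N^{\Omega(1)}$.

Suppose that some function forces a drop of $2^{\Lambda}$. We let a small group of new majority gates select which of many blocks of variables this function reads. A low-degree polynomial cannot have a large drop in all blocks at once. So $P$ must behave differently in different orthants of the new variables, and it must do so at every scale from $N^{1/4}$ to $N^{1/2}$.

To exploit this we consider the logarithm of the largest monomial of $P$, as a function of the logarithms of the new variables. This function is convex, and we show that it bends by $\Lambda$ near every point. Summing twice over the scales gives a drop of about $2^{\Lambda\log^2N}$. The drops from different groups multiply, which supplies the factor $m$, and the argument then repeats at the next level.

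Passing from point to point while $|P|$ grows follows Beigel's lower bound for ODD-MAX-BIT [3]. Geometrically spaced scales are used in [16, 20]. The fact about many blocks is the block sensitivity argument of Nisan and Szegedy [15].

### 1.5 Organization

Section 3 proves the upper bounds. Section 4 proves the lower bound for exact merging. Section 5 treats approximate merging and lower bounds for learning.

## 2 Preliminaries

Bits take values $\pm1$, logarithms are base 2, and $\mathrm{sgn}(t)=1$ exactly when $t\ge0$. A majority gate outputs the sign of the sum of its inputs. Constants, negations and repeated wires are allowed, and negations do not count toward depth. Size is the number of wires. Hidden constants may depend on $r$ and $d$.

The *level* of a majority gate is the largest number of majority gates on a path ending at it, itself included. A depth-$d$ circuit has at most $d-1$ levels below its output.

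A *threshold of depth-$e$ circuits* is a function $\mathrm{sgn}(w_0+\sum_i w_iC_i)$, where the $w_i$ are real and the $C_i$ are AND/OR circuits of depth at most $e$. Our lower bounds for these count only gates. A polynomial $P$ *represents* $f$ if $\mathrm{sgn}\,P=f$. The least degree of such a $P$ is the *threshold degree* of $f$.

**Fact 4** *Let $p$ be a univariate polynomial of degree at most $D$ with $|p|\le M$ on $\{-N,\dots,N\}$, where $N\ge D^2$. Then $|p^{(k)}|\le 2M(D^2/N)^k$ on $[-N,N]$ for all $k\ge0$.*

**Proof:** Let $M'$ be the maximum of $|p|$ on $[-N,N]$. Markov's inequality gives $|p'|\le M'D^2/N$, so $M'\le M+M'/2$. Now iterate Markov's inequality. ■

We use three further known results. The first is a form of Håstad's switching lemma [10]; see [9, 18]. A *$q$-random restriction* leaves each variable free with probability $q$ and fixes the others uniformly.

**Lemma 5** *For each $e$ there is a constant $C_e$ with the following property. Let an AND/OR circuit have depth $e$ and at most $S$ gates and inputs. After a $q$-random restriction it has decision tree depth at least $t$ with probability at most $(q\,(C_e\log S)^e)^t$.*

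**Lemma 6** (Tal [23]) *If $C$ is an AND/OR circuit of size $S$ and depth $d$, then $\sum_{|A|>k}\hat C(A)^2\le 2\cdot2^{-k/O(\log S)^{d-1}}$.*

**Lemma 7** (Aspnes *et al.* [1]) *The sign of a degree-$t$ polynomial agrees with parity on $R$ bits, or with its negation, on at most a $1/2+O((t+1)/\sqrt R)$ fraction of inputs.*

### 2.1 The Learning Model

A learner receives uniform examples labeled by $f$. With probability $1-\delta$ it must output a hypothesis with error at most $\epsilon$. A statistical query algorithm instead receives expectations of bounded functions of a labeled example, each accurate to within a given tolerance.

The algorithm of [11] boosts an exhaustive search for a parity $\chi_A$. The proofs of Theorems 7 and 9 there use the target only through the existence of a correlated parity, so they give the following.

**Lemma 8** *Suppose that for every distribution $\mathcal D$ with $\max_x\mathcal D(x)=O(2^{-n}/\epsilon)$ there is a set $A$ with $|A|\le k$ and $|E_{\mathcal D}[f\chi_A]|\ge\gamma$. Then the algorithm of [11] learns $f$ in time $\mathrm{poly}(n^k,1/\gamma,1/\epsilon,\log 1/\delta)$.*

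## 3 Upper bounds

### 3.1 Merging

Let $f$ be computed by a circuit of size $s\ge2$ and depth $d$, with $m_j$ non-output majority gates at level $j$ for $j=1,\dots,r$. An *atom* is the $0/1$ indicator of an AND/OR circuit of size at most $s$ and depth at most $d-1$. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 9** *There are $\lambda=O(\log^2s)$ and an integer polynomial $T$ in atoms such that $f(x)T(x)\ge1$ for all $x$. Its degree is at most $\Delta=\prod_{j=1}^r(1+m_j\lambda)$ and its weight is at most $(24s)^\Delta$.*

**Proof:** Let $J=\lceil\log(2s+1)\rceil$, let $k$ be the least integer with $9^k\ge12s^2$, and let $\lambda=2k(J+1)$. As in [4], put
$$A(z)=\prod_{i=0}^J(z+2^i)^{2k},\qquad \rho(z)=\frac{A(z)}{A(z)+A(-z)}\in[0,1].$$
If $1/2\le z\le2^J$, then some $i$ has $|2^i-z|/(2^i+z)\le1/3$, so $A(-z)\le9^{-k}A(z)$. Hence $\rho(z)$ is within $9^{-k}$ of the indicator of $z>0$ whenever $1/2\le|z|\le2^J$.

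Let $G$ be a majority gate at level $j+1$, or the output gate with $j=r$. Fix values $v$ for the non-output majority gates of level at most $j$. The output of $G$ is then the sign of an odd-valued linear form $S_{G,v}$ in atoms. This form has weight at most $6s$ and absolute value at most $2s+1$. The same holds if the output gate is an AND or an OR.

We define polynomials $N_G^+$ and $N_G^-$ level by level. With $H$ ranging over the non-output majority gates of level at most $j$, let
$$Q_j=\prod_H(N_H^++N_H^-),\qquad T_G=\sum_vS_{G,v}\prod_HN_H^{v_H},\qquad N_G^\pm=\prod_{i=0}^J(2^iQ_j\pm T_G)^{2k}.$$
By induction $N_G^\pm\ge0$ and $Q_j>0$ on every input, and $\rho_G:=N_G^+/(N_G^++N_G^-)$ equals $\rho(T_G/Q_j)$.

Suppose each lower $\rho_H$ is within $9^{-k}$ of the indicator that $H$ outputs 1. The ratio $T_G/Q_j$ is the mean of $S_{G,v}$ when each $v_H$ is independently 1 with probability $\rho_H$. It therefore differs from the true value of the form by at most $s\cdot9^{-k}(4s+2)\le1/2$. So $\rho_G$ is also accurate to within $9^{-k}$. For the output gate, $T=T_G$ is a nonzero integer with sign $f$.

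Let $W_j$ be the product, over gates $H$ of level at most $j$, of the sum of the weights of $N_H^+$ and $N_H^-$. Let $d_j$ be the sum over these gates of $\max(\deg N_H^+,\deg N_H^-)$. Then $T_G$ has weight at most $6sW_j$ and degree at most $d_j+1$. Since $2^J\le6s$,
$$24sW_{j+1}\le(24sW_j)^{1+m_{j+1}\lambda},\qquad d_{j+1}+1\le(d_j+1)(1+m_{j+1}\lambda).$$
Starting from $W_0=1$ and $d_0=0$ gives both bounds. ■

Each monomial of $T$ is an AND of at most $\Delta$ atoms. Feeding these into one majority gate, with multiplicities, gives:

**Theorem 10** *A circuit of size $s$ and depth $d$ with $m\ge1$ majority gates in $r$ levels has an equivalent $\mathsf{MAC}^0$ circuit of depth $d+1$ and size $2^{O((m\log^2s)^r\log s)}$.*

### 3.2 Learning

The merged circuit is large only because of the fan-in of its root. Its subcircuits are small, and Lemma 6 lets us use this.

**Theorem 11** *For fixed $d$, the algorithm of [11] learns size-$s$ depth-$d$ circuits with $m\ge1$ majority gates in $r\le d-1$ levels in time $n^{O(k)}\,\mathrm{poly}(\log1/\delta)$, where*
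$$k=\log^{d-1}(s)\left((m\log^2s)^r\log s+\log(1/\epsilon)\right).$$

**Proof:** Let $W=(24s)^\Delta$, and let $\mathcal D(x)\le K2^{-n}$ for all $x$, with $K=O(1/\epsilon)$. Since $E_{\mathcal D}[fT]\ge1$, some monomial $a$ of $T$ has $|E_{\mathcal D}[fa]|\ge1/W$.

The function $a$ has a depth-$d$ circuit of size $\Delta(s+1)=s^{O(1)}$. By Lemma 6, its Fourier truncation $\tilde a$ at some degree $k'=O(k)$ satisfies $E[(a-\tilde a)^2]\le1/(4KW^2)$ under the uniform distribution. Then $E_{\mathcal D}|a-\tilde a|\le1/(2W)$, and so $|E_{\mathcal D}[f\tilde a]|\ge1/(2W)$.

The polynomial $\tilde a$ has at most $(n+1)^{k'}$ coefficients, each of magnitude at most 1. Hence some parity of size at most $k'$ has correlation at least $1/(2W(n+1)^{k'})$ with $f$ under $\mathcal D$. Apply Lemma 8. ■

## 4 The lower bound for merging

### 4.1 The hard function

Fix positive integers $r,L,g$ and an even integer $b\ge6$. Set
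$$N=2^L,\quad D=2^{b/2-2},\quad w=53b,\quad \ell=\lfloor L/(4w)\rfloor,\quad \Gamma=\frac{g\ell^2}{2b},\quad \Lambda_j=\frac{\Gamma^jL}{2}.$$
We assume throughout that
$$L\ge500b^2\qquad\text{and}\qquad\Lambda_r\le D.\tag{2}$$
Then $\ell\ge2b$, $\Gamma\ge2bg$, and $26b^2\le\Lambda_0\le\dots\le\Lambda_r\le D$.

For now all variables range over $\Omega=\{-N,\dots,N\}$. Let $\Theta=\{-1,1\}^b$, and let $\mathbf1$ denote an all-ones vector. We split $x\in\Omega^{bg}$ into $g$ consecutive *groups* of $b$ coordinates. Let $\sigma(x)\in\Theta$ be the sign pattern of the last group that contains a negative coordinate. If there is no such group, let $\sigma(x)=\mathbf1$.

We define functions $F_0,\dots,F_r$, each with a distinguished set of variables called its *head*. Let $F_0(z)=\mathrm{sgn}(z)$, with head $z$. For $j\ge1$ the variables of $F_j$ are:

- a head $x\in\Omega^{bg}$;
- for each $\theta\in\Theta$, a block $X_\theta$ of the same length as the head of $F_{j-1}$;
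- one copy $Z$ of the remaining variables of $F_{j-1}$.

The function is
$$F_j\big(x,(X_\theta)_\theta,Z\big)=F_{j-1}(X_{\sigma(x)},Z).$$

### 4.2 The effect of one group

Let $Y$ be a vector of variables containing disjoint blocks $X_\theta$ for $\theta\in\Theta$. For a polynomial $Q(Y)$, let $\|Q\|$ be the maximum of $|Q|$ over the grid. Let $\|Q\|_\theta$ be the maximum over grid points with $X_\theta=0$.

**Lemma 12** *If $\deg Q\le D$ and $\|Q\|>0$, then $\|Q\|_\theta>\|Q\|/2$ for some $\theta\ne\mathbf1$.*

**Proof:** Suppose not, and scale so that $Q(Y^*)=\|Q\|=1$ at a grid point $Y^*$. For $u\in\{0,1\}^{\Theta\setminus\{\mathbf1\}}$, let $q(u)$ be the value of $Q$ at $Y^*$ with each block $X_\theta$ multiplied by $1-u_\theta$.

Let $\phi(p)$ be the mean of $q(u)$ when the $u_\theta$ are independently 1 with probability $p$. Then $\phi$ has degree at most $D$ and $|\phi|\le1$ on $[0,1]$. Markov's inequality gives $|\phi'(0)|\le2D^2=2^{b-3}$. But
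$$\phi'(0)=\sum_{\theta\ne\mathbf1}(q(e_\theta)-q(0))\le-(2^b-1)/2,$$
a contradiction. ■

**Lemma 13** *Let $B\ge1$ be an integer, and let $\eta$ be the power of two with $1/(4B)<\eta\le1/(2B)$. If $H(u)=\sum_{j=-B}^Bc_ju^j$, then $|c_0|\le2^{12B}\max_{0\le i\le2B}|H(1+i\eta)|$. The same holds with the nodes negated.*

**Proof:** Interpolate the polynomial $u^BH(u)$ at the $2B+1$ nodes, all of which lie in $[1,2]$. The weights of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^{2B}\frac{3^{2B}}{\eta^{2B}\,i!\,(2B-i)!}=\frac{(6/\eta)^{2B}}{(2B)!}\le(12e)^{2B}\le2^{11B}.$$
The factor $u^B$ contributes at most $2^B$. ■

The next lemma is the main step.

**Lemma 14** *Let $26b^2\le\Lambda\le D$, and let $P(t,Y)$ have degree at most $D$, where $t=(t_1,\dots,t_b)$. Suppose that*
$$\|P(t,\cdot)\|_\theta\le2^{-\Lambda}\|P(t,\cdot)\|\tag{3}$$
*for every $\theta\ne\mathbf1$ and every $t\in\Omega^b$ with sign pattern $\theta$. Then*
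$$\max_{t\in\Omega^b}\|P(t,\cdot)\|\ \ge\ 2^{\Lambda\ell^2/(2b)}\max_{t\in\{0,\dots,D\}^b}\|P(t,\cdot)\|.$$

**Proof:** Write $P=\sum_\alpha t^\alpha Q_\alpha(Y)$, keeping only the terms with $\|Q_\alpha\|>0$. We may assume there is at least one. There are at most $(D+1)^b\le2^{b^2}$ terms. For $a\in\mathbb R^b$ define
$$\tau(a)=\max_\alpha\big(\log\|Q_\alpha\|+\langle\alpha,a\rangle\big).$$
This function is convex and nondecreasing in each coordinate. Let $a_0=\lceil L/4\rceil$.

*Step 1: $\tau$ bends everywhere.* We claim that for every integer point $a\in[a_0,a_0+\ell w]^b$ there is a coordinate $i$ with
$$\tau(a+we_i)+\tau(a-we_i)-2\tau(a)\ge\Lambda.\tag{4}$$

Suppose this fails at $a$, and let $\alpha$ attain the maximum defining $\tau(a)$. Put $R_\beta=2^{\langle\beta,a\rangle-\tau(a)}Q_\beta$, so that $\|R_\alpha\|=1$ and $\|R_\beta\|\le1$ for all $\beta$.

Bound one of $\tau(a\pm we_i)$ from below by the term $\beta$, and the other by the term $\alpha$. This shows that the left side of (4) is at least $\log\|R_\beta\|+w|\beta_i-\alpha_i|$. Since (4) fails for every $i$,
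$$\|R_\beta\|\le2^{\Lambda-w\|\beta-\alpha\|_\infty}.\tag{5}$$

Substitute $t_i=2^{a_i}u_i$ with $1\le|u_i|\le2$. Then $P(t,\cdot)$ is a nonzero scalar multiple of $\sum_\beta u^{\beta-\alpha}R_\beta$, and $|u^{\beta-\alpha}|\le2^{b\|\beta-\alpha\|_\infty}$.

Let $B=\lfloor\Lambda/(26b)\rfloor\ge1$. Split the sum as $H(u)+E(u)$, where $H$ collects the terms with $\|\beta-\alpha\|_\infty\le B$. Using (5) and $(w-b)(B+1)>2\Lambda$, we get
$$\|H(u)\|\le2^{b^2+bB},\qquad\|E(u)\|\le2^{b^2+\Lambda-(w-b)(B+1)}\le2^{b^2-\Lambda}.$$

Fix $\theta\ne\mathbf1$. Let each $u_i$ be $\theta_i$ times one of the nodes of Lemma 13. The corresponding $t$ has sign pattern $\theta$. It lies in $\Omega^b$, because $1/\eta<4B\le D\le2^{a_0}$ and $2^{a_0+\ell w+1}\le N$. So (3) applies and gives
$$\|H(u)\|_\theta\le2^{-\Lambda}\big(\|H(u)\|+\|E(u)\|\big)+\|E(u)\|\le3\cdot2^{b^2+bB-\Lambda}.$$

The constant term of $H$ is $R_\alpha$. For each fixed $Y$ with $X_\theta=0$, apply Lemma 13 in each of the $b$ coordinates. This yields
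$$\|R_\alpha\|_\theta\le3\cdot2^{b^2+13bB-\Lambda}\le3\cdot2^{b^2-\Lambda/2}\le1/2.$$
This holds for every $\theta\ne\mathbf1$, which contradicts Lemma 12 and proves the claim.

*Step 2: $\tau$ grows quadratically.* Consider the points $a_0\mathbf1+wk$ for $k\in\{1,\dots,\ell\}^b$. By Step 1, one coordinate $i$ satisfies (4) at a $1/b$ fraction of them or more. Hence some line in direction $i$ contains at least $\ell/b$ points satisfying (4) for this $i$.

Let $h(j)$ be the value of $\tau$ on this line at $k_i=j$, for $0\le j\le2\ell$. The sequence $h$ is convex and nondecreasing. Its second differences at $j=1,\dots,\ell$ sum to at least $\Lambda\ell/b$. So $h(j+1)-h(j)\ge\Lambda\ell/b$ for all $j\ge\ell$. With $a_1=a_0+2\ell w$, monotonicity of $\tau$ gives
$$\tau(a_1\mathbf1)\ge h(2\ell)\ge h(\ell)+\Lambda\ell^2/b\ge\tau(a_0\mathbf1)+\Lambda\ell^2/b.\tag{6}$$

*Step 3: from $\tau$ to values of $P$.* Since $D\le2^{a_0}$, the triangle inequality gives
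$$\max_{t\in\{0,\dots,D\}^b}\|P(t,\cdot)\|\le2^{b^2+\tau(a_0\mathbf1)}.$$
In the other direction, Fact 4 applied in each coordinate gives
$$\|Q_\alpha\|\le2^b(D^2/N)^{|\alpha|}\max_{t\in\Omega^b}\|P(t,\cdot)\|,$$
where $|\alpha|=\sum_i\alpha_i$. We have $a_1\le3L/4+1$, so $2^{a_1}\le N/D^2$. Therefore
$$2^{\tau(a_1\mathbf1)}\le2^b\max_{t\in\Omega^b}\|P(t,\cdot)\|.$$
Combine these two bounds with (6), and use $b^2+b\le\Lambda\ell^2/(2b)$. ■

### 4.3 Threshold degree

**Lemma 15** *Let $0\le j\le r$, and let $P$ have degree at most $D$ and represent $F_j$. At every grid point whose head coordinates lie in $\{0,\dots,D\}$, we have $|P|\le2^{-\Lambda_j}\|P\|$.*

**Proof:** For $j=0$, the polynomial has a root in $[-1,0]$. Fact 4 gives
$$|P(z)|\le(D+1)(2D^2/N)\|P\|\le2^{-L/2}\|P\|\qquad\text{for }0\le z\le D.$$

Now let $j\ge1$. Fix a head $x$ and let $\theta=\sigma(x)$. For every setting of the blocks other than $X_\theta$, the polynomial $P$ represents $F_{j-1}(X_\theta,Z)$. By induction,
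$$\|P(x,\cdot)\|_{\sigma(x)}\le2^{-\Lambda_{j-1}}\|P(x,\cdot)\|.\tag{7}$$

Start from any $x\in\{0,\dots,D\}^{bg}$ and modify its groups in the order $1,\dots,g$. When we reach group $i$, all later groups are still nonnegative. If we give group $i$ a sign pattern $\theta\ne\mathbf1$, then $\sigma(x)=\theta$, whatever the earlier groups contain.

So (7) is hypothesis (3) for the variables of group $i$. By Lemma 14 we can change this group so that $\|P(x,\cdot)\|$ grows by a factor of at least $2^{\Lambda_{j-1}\ell^2/(2b)}$. After $g$ steps it has grown by a factor of at least $2^{\Lambda_j}$, and it is still at most $\|P\|$. ■

**Corollary 16** *Every polynomial that represents $F_r$ has degree at least $\Gamma^r/4$.*

**Proof:** Let $P$ represent $F_r$ and have degree $k$. If $k>D$ we are done by (2). Otherwise, apply Newton's interpolation formula in the head:
$$P(x,Y)=\sum_{|\alpha|\le k}(\nabla^\alpha P)(0,Y)\prod_i\binom{x_i}{\alpha_i},$$
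where $\nabla^\alpha$ is an iterated forward difference.

Lemma 15 bounds each difference by $2^k2^{-\Lambda_r}\|P\|$. Each product of binomial coefficients has magnitude at most $N^k$, and there are at most $(bg+1)^k$ terms. Since $bg\le D$, we have $2(bg+1)\le N$. Hence $\|P\|\le N^{2k}2^{-\Lambda_r}\|P\|$. As $\|P\|>0$, it follows that $k\ge\Lambda_r/(2L)=\Gamma^r/4$. ■

### 4.4 From degree to circuit size

**Theorem 17** *For each $r\ge1$ there are constants $c,C>0$ with the following property. Fix $e$, let $s$ be sufficiently large, and let $C\log\log s\le m\le2^{c\sqrt{\log s}}$. Put*
$$K=\left(\frac{m\log^2s}{\log^4(m\log s)}\right)^r.$$
*There is a function $f$ with a circuit of size at most $s$ and depth $2r+1$, having at most $m$ majority gates in $r$ levels, such that:*

1. *the threshold degree of $f$ is at least $cK$;*
2. *every threshold of depth-$e$ circuits that computes $f$ has at least $s^{cK}$ gates.*

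**Proof:** *Parameters.* Let $L=\lfloor(\log s)/4\rfloor$. Let $b$ be the least even integer with $2^{b/2-2}\ge L(mL^2)^r$, and let $g=\lfloor(m-1)/(rb)\rfloor$. Then $b=\Theta(\log(m\log s))$.

The bounds on $m$ ensure that $m\ge2rb$ and $L\ge500b^2$. Since $\Gamma\le mL^2$, condition (2) holds. Also $g=\Omega(m/b)$ and $\ell=\Omega(L/b)$, so $\Gamma^r=\Omega(K)$.

*The circuit.* The definition of $F_r$ makes sense for all integer inputs. Obtain $f$ by replacing each integer variable by half the sum of its own $2N^2$ input bits. There are $2^{O(b)}$ integer variables.

The first level has $bg$ majority gates, which compute the signs of the head. Each event $\sigma=\theta$ is a disjoint union of at most $g$ conjunctions of these signs and their negations. For each such conjunction and each bit of $X_\theta$, we use one AND gate that tests both.

Fix a coordinate of the blocks. Among the AND gates belonging to that coordinate, the number satisfied equals the number of 1s in that coordinate of the selected block. So one majority gate, padded with constants, computes its sign.

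Continuing in this way gives depth $2r+1$ and $rbg+1\le m$ majority gates. The number of wires is $N^22^{O(b)}\le s$.

*Part 1.* In each integer variable, fix all but $2N$ of the bits so that the fixed bits sum to zero. Given a polynomial representing the restricted function, average it over permutations of the free bits within each variable. By Minsky–Papert symmetrization [13], this gives a polynomial of no larger degree that represents $F_r$ on $\Omega$. Corollary 16 applies.

*Part 2.* Suppose a threshold of depth-$e$ circuits with $S$ gates computes $f$. We may assume $\log S\le\Lambda_r$, since otherwise we are done. Thus $\log(S+s)\le2^{O(\sqrt L)}$.

Apply an $N^{-1/2}$-random restriction, and let $t=\lceil4(\log S+2)/L\rceil$. By Lemma 5, for large $s$, every subcircuit of the root becomes a decision tree of depth at most $t$, except with probability at most $SN^{-t/4}\le1/4$.

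By Chernoff bounds, with probability $1-o(1)$ every integer variable keeps at least $N^{3/2}$ free bits, and its fixed bits sum to at most $N^{4/3}$ in absolute value. Choose a restriction with all of these properties.

In each variable, the number of free bits has the same parity as the sum of the fixed bits. We can therefore fix further bits so that exactly $2N$ remain free and the rest sum to zero. The restricted function is represented by a polynomial of degree at most $t$.

The argument of Part 1 now gives $t\ge\Gamma^r/4$. Hence
$$\log S\ge L\Gamma^r/16-L/4-2=\Omega(K\log s).\qquad■$$

Theorems 10 and 17 give Theorem 1. For this particular circuit the atoms in the proof of Lemma 9 are literals or constants. Its threshold degree is therefore $O((m\log^2s)^r)$, so Part 1 is also nearly tight.

## 5 Approximation and learning

The results of this section use a simpler family of circuits. The following construction is that of [21] for parity, with a step length $h$ added.

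**Lemma 18** *Let $M\ge2$ be even, let $\gamma=M^r$, and let $h\ge1$ and $|y_0|\le n$ be integers. Let $y$ be the number of 1s in a given set of inputs, minus $y_0$. There is a depth-$(r+1)$ circuit of $r(M-1)+1$ majority gates, each of fan-in $O(n+h\gamma)$, that outputs $(-1)^{\lfloor y/h\rfloor}$ whenever $0\le y<h\gamma$.*

**Proof:** For $j=1,\dots,r$ and $1\le i<M$, let $G_{j,i}$ be the indicator of
$$y\ \ge\ h\Big(iM^{r-j}+\sum_{l<j}z_lM^{r-l}\Big),\qquad\text{where }z_l=\sum_{i'}G_{l,i'}.$$
Each $G_{j,i}$ is one majority gate with repeated wires and constants. By induction, $z_1,\dots,z_r$ are the base-$M$ digits of $\lfloor y/h\rfloor$. Since $M$ is even, the desired output is $(-1)^{z_r}=1+2\sum_i(-1)^iG_{r,i}$, which one more gate computes. ■

Given $m\ge d$, we take $r=d-1$ and the largest even $M$ for which the circuit has at most $m$ gates. Then $\gamma=\Theta(m^{d-1})$.

### 5.1 Approximate merging

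**Theorem 19** *For all $d\ge2$, $e\ge1$ and $\delta>0$ there is a constant $c>0$ with the following property. For $1/c\le m\le n^c$ there is a function $f$ on $n$ bits, computed by a depth-$d$ circuit of at most $m$ majority gates and size $O(mn)$, such that every threshold of depth-$e$ circuits with at most $n^{cm^{d-1}}$ gates agrees with $f$ on at most a $1/2+\delta$ fraction of inputs.*

**Proof:** We first choose a large constant $K$ and then a small $c$. Taking $c$ small forces $m$ and $n$ to be large and ensures $\gamma\le n^{1/10}$.

Let $h=\lceil K\sqrt n/\gamma\rceil$ and $y_0=\lfloor(n-h\gamma)/2\rfloor$. Let $f$ be given by Lemma 18, applied to all $n$ inputs. By Chebyshev's inequality, $f$ equals $\tilde f=(-1)^{\lfloor y/h\rfloor}$ on all but an $O(1/K^2)$ fraction of inputs.

We reduce $\tilde f$ to parity by a random projection, in the spirit of [19]. Let $R=\lfloor\gamma^2/K^4\rfloor$. Choose $R$ disjoint random sets of $h$ coordinates each, and fix all other coordinates uniformly. Give every coordinate in the $i$th set the same uniform value $z_i$. As a function of $z$, the function $\tilde f$ is then parity or its negation.

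*The resulting input is nearly uniform.* Its distribution is invariant under permutations of the coordinates, so it suffices to compare numbers of 1s. These are $V+h\,\mathrm{Bin}(R)$ for the projection and $V+\mathrm{Bin}(Rh)$ for the uniform distribution. Here $V\sim\mathrm{Bin}(n-Rh)$, and all binomials are independent with parameter $1/2$.

We have $Rh\le2n^{0.6}$, so shifting $V$ by one changes its distribution by $O(1/\sqrt n)$ in total variation. The two added terms have equal means, and their expected absolute difference is at most $h\sqrt R\le2\sqrt n/K$. The total variation distance is therefore $O(1/K)$.

*The approximating circuit gets low degree.* Before the coordinates in each set are identified, we have a $q$-random restriction with $q=Rh/n\le2n^{-0.4}$, conditioned on leaving exactly $qn$ variables free. This condition has probability at least $1/(n+1)$.

For small $c$, the failure bound of Lemma 5 is at most $n^{-t/4}$ for each subcircuit. Take $t=\lceil4cm^{d-1}\rceil+12$. Except with probability at most $(n+1)n^{-3}$, the approximating circuit becomes the sign of a polynomial of degree at most $t$ in $z$.

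By Lemma 7, its agreement with $\tilde f$ on such a projection is at most
$$1/2+O((t+1)/\sqrt R)=1/2+O(K^2c).$$
Its agreement with $f$ under the uniform distribution is thus at most $1/2+O(K^2c+1/K+1/n)$. This is at most $1/2+\delta$ for suitable $K$ and $c$. ■

This proves Theorem 2. The contradiction with (1) does not depend on our conventions. Counting negations toward depth, or replacing repeated wires by copying gates, changes the depth by a constant factor. It then suffices to take $m$ to be a larger power of $\log n$.

### 5.2 Lower bounds for learning

The remaining part of Theorem 3 is a direct combination of [21] and [5].

**Theorem 20** *Fix $d\ge2$ and let $d\le m\le n^{1/(2d-2)}$. Consider a statistical query algorithm that learns polynomial-size depth-$d$ circuits of $m$ majority gates to error $1/4$ under the uniform distribution. It must make $n^{\Omega(m^{d-1})}$ queries or use tolerance $n^{-\Omega(m^{d-1})}$.*

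**Proof:** By Lemma 18 with $h=1$ and $y_0=0$, the class contains every parity of $\gamma-1$ variables. Since $\gamma\le\sqrt n$, these are $Z=\binom n{\gamma-1}=n^{\Omega(m^{d-1})}$ pairwise orthogonal functions. Blum *et al.* [5] show that even weakly learning such a class requires $\Omega(Z^{1/3})$ queries of tolerance $Z^{-1/3}$. ■

Parities can be learned by linear algebra, but the class also contains functions for which no comparable method is known. Taking $h=3$, it contains $(-1)^{\lfloor y/3\rfloor}$, where $y$ counts the 1s in a hidden subset of $\nu=3\gamma-1$ variables. Boneh *et al.* [6] proposed this family as a weak pseudorandom function. If learning it requires time $2^{\nu^{1-o(1)}}$, then no algorithm using random examples can lower the exponent $d-1$. This assumption is less established than the factoring assumption of [11].

### 5.3 Discussion

Three gaps remain.

- Theorem 1 loses a factor $(\log\log s)^4$ per level. Its hard circuit also needs a layer of AND gates between consecutive levels, so it does not determine the logarithmic factors at total depth $r+1$.
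- For approximation and learning we have determined the power of $m$, but not the power of $\log s$. The factor $\log^2s$ per level is proved necessary only for exact computation.
- The functions of Section 5.2 are easy to learn with membership queries. We do not know whether the power of $m$ must grow with the depth when such queries are allowed.
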